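# Bernstein condition and tangent law of learning curves in empirical risk minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) converges fast when the variance of the excess loss is bounded by a power of its mean. It has been open whether this Bernstein condition is also necessary. We answer this question for every VC class and every fixed distribution with an identifiable optimum. For $0<\theta<1$, an expected excess risk $O(n^{-1/(2-\theta)})$ forces the Bernstein condition with exponent $\theta$. For $\theta=1$ it forces the condition up to a logarithmic factor, and we show that the exact condition can fail. The proof rests on a finite sample law: when the expected training error is plotted against $1/\sqrt n$, its tangent meets the vertical axis at the expected test error, up to an explicit remainder. In particular, for learning curves of order $n^{-\gamma}$ with $1/2<\gamma<1$, the factor $2$ of the slope heuristics must be replaced by $2\gamma$.

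## 1 Introduction

The excess risk of ERM over a VC class is of order $n^{-1/2}$ in the worst case. Under the Bernstein condition with exponent $\theta$, it is $O((\log n/n)^{1/(2-\theta)})$ [1–4]. For bounded losses, the case $\theta=1$ is equivalent to stochastic mixability [6]. Mehta and Williamson [5] proved a partial converse and suggested that this condition might characterize the fast rates of ERM.

However, the known lower bounds do not decide the question. Minimax bounds [2] and the bounds of [7] use distributions that change with $n$. Universal rates [8] describe the worst fixed distributions. For a given distribution, a hypothesis with large variance need not be selected, because other hypotheses may fit the sample even better.

A related question concerns the training error. The model of Cortes et al. [9] and the slope heuristics [10, 11] both assume that the test and training errors lie at equal distances from the optimal risk. This has been proved in least squares settings [10–12]. For classification, the training side is known to concentrate [13], but its relation to the test side has remained open [14].

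In this paper we prove that the training curve determines the test curve, without any smoothness, convexity or margin assumption (Theorem 1). From this law we derive the necessity of the Bernstein condition (Theorem 3) and the ratio of the two curves (Theorem 4). We also show where necessity stops (Theorem 5).

## 2 Empirical Risk Minimization

Let $Z,Z_1,Z_2,\dots$ be independent with distribution $P$, and let $\{\ell_w: w\in W\}$ be a pointwise measurable class of losses with values in $[0,1]$. Put
$$L(w)=E[\ell_w(Z)],\qquad L_n(w)=\frac1n\sum_{i=1}^n\ell_w(Z_i),\qquad L_0=\inf_wL(w),\qquad K(w)=L(w)-L_0 .$$
We assume that $L_n$ has a measurable minimizer $\hat w_n$. Ties may be broken in any way. The test and training curves, and their distances from $L_0$, are
$$R_n=E[L(\hat w_n)],\qquad T_n=E[L_n(\hat w_n)],\qquad A_n=R_n-L_0,\qquad B_n=L_0-T_n .$$
Both $A_n$ and $B_n$ are nonnegative. We write $\sigma_n=n^{-1/2}$. The letter $C$ denotes constants independent of $n$, and expectations of suprema are outer expectations where necessary.

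**Definition.** Let
$$D(r)^2=\sup\{\operatorname{Var}(\ell_w(Z)-\ell_{w'}(Z)):\ K(w),K(w')\le r\}.$$
The problem is *identifiable* if $D(r)\to0$ as $r\to0$. It satisfies the *Bernstein condition with exponent* $\theta\in[0,1]$ if $D(r)^2\le Cr^\theta$ for all $r>0$.

If $L$ has a minimizer $w_0$, the latter is the usual condition $\operatorname{Var}(\ell_w-\ell_{w_0})\le CK(w)^\theta$. Identifiability concerns the optimal loss function, so the optimal parameter need not be unique. Without identifiability there is no converse: two different losses with equal risk give $A_n=0$ and $D(r)\not\to0$.

**Definition.** A positive sequence $b_n$ has *exponent* $\gamma$ if $b_{\lfloor cn\rfloor}/b_n\to c^{-\gamma}$ for every $c>0$.

This is regular variation [15]. An example is $n^{-\gamma}(\log n)^s$.

Let $G$ be a separable centered Gaussian process on $W$ with the same covariance as $\ell_w(Z)$.

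**Definition.** A sequence $\rho_n\ge1/n$ is a *base rate* if, for every $n$, there are a finite set $W_n\subset W$ and a map $\pi:W\to W_n$ such that each of the following is at most $\rho_n$:
$$\frac{\log|W_n|}{n},\qquad \sup_w|K(w)-K(\pi w)|,$$
$$E\sup_w|(L-L_n)(w)-(L-L_n)(\pi w)|,\qquad \sigma_nE\sup_w|G(w)-G(\pi w)| .$$

The usual rate of a class under the most favorable noise is a base rate. Here are two examples.

We speak of a *VC class* if the losses have VC-subgraph dimension at most $d$, where $1\le d<\infty$. This includes the 0–1 losses of a VC class of classifiers. The $L_2(Q)$ covering numbers are then at most $(C/\delta)^{Cd}$ for every $Q$ [16]. Over pairs at $L_2(P)$ distance at most $\delta\le1$, the expected supremum of the increments of $L-L_n$ is at most
$$C\delta\sqrt{\frac{d\log(e/\delta)}{n}}+C\,\frac{d\log(e/\delta)}{n}$$
by [17, Corollary 5.1]. Dudley's inequality gives the same bound for $\sigma_nG$. Take $\delta=\min(1,d/n)$ and let $W_n$ be a $\delta$-net. We obtain, with universal constants,
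$$\rho_n=C\,\frac dn\log\Bigl(e+\frac nd\Bigr),\qquad E\sup_wG(w)\le C\sqrt d. \tag{1}$$

Next suppose that the $L_2(P)$ bracketing entropy is $O(\delta^{-2\alpha})$ with $0<\alpha<1$. Partition $W$ into cells of diameter $\delta=n^{-1/(2+2\alpha)}$, and subdivide them so that $K$ varies by at most $\delta^2$ on each cell. Then [16, Lemma 3.4.2] and Dudley's inequality give $\rho_n=Cn^{-1/(1+\alpha)}$.

From now on a base rate is fixed.

## 3 Generating Function and Tangent Law

In this section we express both learning curves by one convex function. Define the generating function and its Gaussian counterpart by
$$F_n(\lambda)=E\sup_w\,[L(w)-L_n(w)-\lambda K(w)],\qquad \psi(\sigma)=E\sup_w\,[\sigma G(w)-K(w)].$$
Evaluating the first supremum at $\hat w_n$ gives
$$F_n(1)=B_n,\qquad F_n(\lambda)\ge B_n-(\lambda-1)A_n. \tag{2}$$

The function $\psi$ is finite, nonnegative and convex on $[0,\infty)$, and $\psi(0)=0$. Hence $\psi(\sigma)/\sigma$ is nondecreasing. It is also at most $E\sup G$. With $\psi'$ the right derivative, put
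$$a(\sigma)=\sigma\psi'(\sigma)-\psi(\sigma).$$
By convexity, $a$ is nonnegative and nondecreasing. Almost everywhere,
$$\frac{d}{d\sigma}\frac{\psi(\sigma)}\sigma=\frac{a(\sigma)}{\sigma^2},\qquad \frac{d}{d\lambda}\,\lambda\psi(\sigma/\lambda)=-a(\sigma/\lambda). \tag{3}$$

To compare $F_n$ with $\psi$, we apply Lindeberg's method to a log partition function, as in [17–19]. The error of each replacement will be absorbed into the scale of the Gaussian vector.

Let $X$ be a centered random vector in $\mathbb R^N$ with $|X_j|\le1$ and $\operatorname{Var}X_j\le1/4$. Let $g$ be a centered Gaussian vector with the same covariance. For $\beta>0$ and $y\in\mathbb R^N$, put
$$\Phi(y)=\frac1\beta\log\sum_je^{\beta y_j},\qquad p_j(y)=\frac{e^{\beta y_j}}{\sum_ke^{\beta y_k}},$$
$$v_y(x)=\min_{c\in\mathbb R}\sum_jp_j(y)(x_j-c)^2=\frac12\sum_{j,k}p_j(y)p_k(y)(x_j-x_k)^2 .$$
The second derivative of $\Phi$ at $y$ in the direction $x$ is $\beta v_y(x)$. Its mean is $\beta V(y)$, where $V(y)=E[v_y(X)]$ is the analogue of the functional variance of [20].

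First consider adding $X$. For $0\le t\le1$, every ratio $p_j(y+tX)/p_j(y)$ lies in $[e^{-2\beta},e^{2\beta}]$. The first expression for $v_y$, Taylor's formula and $E[X]=0$ give
$$e^{-2\beta}\,\frac\beta2V(y)\le E\Phi(y+X)-\Phi(y)\le e^{2\beta}\,\frac\beta2V(y). \tag{4}$$

Next consider adding $sg$ with $s>0$. Gaussian integration by parts gives
$$E\Phi(y+sg)-\Phi(y)=\frac\beta2\int_0^{s^2}E\,V(y+\sqrt t\,g)\,dt .$$
Let $\langle\cdot\rangle$ denote the average over coordinates with weights $p(y)$. Replacing $y$ by $y+\sqrt t\,g$ multiplies $p_jp_k$ by
$$Q=e^{\beta\sqrt t(g_j+g_k)}\big/\langle e^{\beta\sqrt t g}\rangle^2 .$$
The variance of $g_j+g_k-2\langle g\rangle$ is at most $4$. By Jensen's inequality,
$$E[Q]\le E\,e^{\beta\sqrt t(g_j+g_k-2\langle g\rangle)}\le e^{2\beta^2t},\qquad E[Q]\ge e^{E\log Q}\ge\bigl(E\langle e^{\beta\sqrt tg}\rangle\bigr)^{-2}\ge e^{-\beta^2t/4}.$$
The second expression for $v_y$ now gives
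$$s^2e^{-\beta^2s^2/4}\,\frac\beta2V(y)\le E\Phi(y+sg)-\Phi(y)\le s^2e^{2\beta^2s^2}\,\frac\beta2V(y). \tag{5}$$

Let $0<\varepsilon\le1/2$ and $\beta=\varepsilon/2$. For $s=1+\varepsilon$ we have $s^2e^{-\beta^2s^2/4}\ge e^{\varepsilon}$. For $s=1-\varepsilon$ we have $s^2e^{2\beta^2s^2}\le e^{-\varepsilon}$. Hence (4) and (5) show that, for every $y$,
$$E\Phi(y+(1-\varepsilon)g)\le E\Phi(y+X)\le E\Phi(y+(1+\varepsilon)g).$$
Let $S$ be a sum of $n$ independent copies of $X$. We replace the summands one at a time, conditionally on the others. Since $0\le\Phi(y)-\max_jy_j\le2\varepsilon^{-1}\log N$, we obtain
$$
\begin{aligned}
E\max_j(y+S)_j&\le E\max_j\bigl(y+(1+\varepsilon)\sqrt n\,g\bigr)_j+2\varepsilon^{-1}\log N,\\
E\max_j(y+S)_j&\ge E\max_j\bigl(y+(1-\varepsilon)\sqrt n\,g\bigr)_j-2\varepsilon^{-1}\log N .
\end{aligned}\tag{6}
$$

Apply (6) on $W_n$, with $X_w=L(w)-\ell_w(Z)$ and $y_w=-\lambda nK(w)$, where $1/2\le\lambda\le2$. Restricting from $W$ to $W_n$ lowers $F_n(\lambda)$ by at most $3\rho_n$. The same holds for $E\sup[(1-\varepsilon)\sigma_nG-\lambda K]$. Therefore
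$$\lambda\psi\Bigl(\frac{(1-\varepsilon)\sigma_n}\lambda\Bigr)-\frac{4\rho_n}\varepsilon\le F_n(\lambda)\le\lambda\psi\Bigl(\frac{(1+\varepsilon)\sigma_n}\lambda\Bigr)+\frac{4\rho_n}\varepsilon. \tag{7}$$
In particular,
$$\psi(\sigma_n/2)\le B_n+8\rho_n. \tag{8}$$

Convexity gives $|\psi((1\pm\varepsilon)u)-\psi(u)|\le\varepsilon\psi(2u)$ and $\lambda\psi(2\sigma_n/\lambda)\le\psi(4\sigma_n)/2$. Thus $F_n(\lambda)$ is within $\varepsilon\psi(4\sigma_n)/2+4\rho_n/\varepsilon$ of $\lambda\psi(\sigma_n/\lambda)$. Minimizing over $0<\varepsilon\le1/2$, we get
$$|F_n(\lambda)-\lambda\psi(\sigma_n/\lambda)|\le e_n:=3\sqrt{\rho_n\,\psi(4\sigma_n)}+8\rho_n\qquad(1/2\le\lambda\le2). \tag{9}$$

It remains to read off the test error. For $0<\delta\le1/2$, (2) gives
$$F_n(1)-F_n(1+\delta)\le\delta A_n\le F_n(1-\delta)-F_n(1).$$
By (3) and (9), these two differences are within $2e_n$ of the integrals of $a(\sigma_n/\lambda)$ over $[1,1+\delta]$ and $[1-\delta,1]$, respectively.

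We can also eliminate $\psi$ from the main terms. Let $n<m\le4n$ and $\lambda=\sqrt{m/n}$. By (9),
$$F_n(\lambda)\le\lambda B_m+e_n+\lambda e_m,\qquad \lambda F_m(1/\lambda)\le B_n+e_n+\lambda e_m .$$
Inserting these bounds into (2) yields
$$(\lambda-1)A_m-e_n-\lambda e_m\le B_n-\lambda B_m\le(\lambda-1)A_n+e_n+\lambda e_m .$$
We have proved the following.

**Theorem 1 (tangent law).** *For every $n$ and $0<\delta\le1/2$,*
$$|B_n-\psi(\sigma_n)|\le e_n,\qquad a\Bigl(\frac{\sigma_n}{1+\delta}\Bigr)-\frac{2e_n}\delta\le A_n\le a\Bigl(\frac{\sigma_n}{1-\delta}\Bigr)+\frac{2e_n}\delta. \tag{10}$$
*For $n<m\le4n$, with $\eta=(\sqrt n\,e_n+\sqrt m\,e_m)/(\sqrt m-\sqrt n)$,*
$$R_m-\eta\le\frac{\sqrt m\,T_m-\sqrt n\,T_n}{\sqrt m-\sqrt n}\le R_n+\eta. \tag{11}$$

The training error thus follows the concave curve $L_0-\psi(\sigma)$. The test error follows $L_0+a(\sigma)$, which is the intercept of its tangent. Inequality (11) is the finite difference form of $R_n=T_n+2n\,dT_n/dn$.

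## 4 Necessity of the Bernstein Condition

In this section we show that a fast test curve forces a small variance. Assume that the problem is identifiable. Let $b_n$ have exponent $\gamma>1/2$, and suppose that $\rho_n=O(b_n)$.

We first show that
$$\lim_{\sigma\to0}\psi(\sigma)/\sigma=0. \tag{12}$$
Fix $n$ and $r>0$. From each fiber of $\pi$ that meets $\{K\le r\}$, choose one point of $\{K\le r\}$. The Gaussian maximal inequality on these points gives
$$E\sup_{K\le r}G\le D(r)\sqrt{2n\rho_n}+2\sqrt n\,\rho_n .$$
Moreover,
$$\psi(\sigma)/\sigma\le E\sup_{K\le r}G+E\,(\sup G-\inf G-r/\sigma)_+ .$$
Let $\sigma\to0$, then $r\to0$, and then $n\to\infty$. Since $\sqrt n\,\rho_n\to0$, this proves (12).

Now suppose that $A_n=O(b_n)$. Put
$$u_k=2^k\psi(2^{-k}),\qquad t_k=2^kb_{4^k}.$$
The sequence $u_k$ is nonincreasing and tends to zero, and $t_{k+1}/t_k\to2^{1-2\gamma}<1$. By (2) and (9) with $\lambda=2$,
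$$\psi(\sigma_n)-2\psi(\sigma_n/2)\le A_n+2e_n .$$
At $n=4^j$, multiplication by $2^j$ gives
$$u_j-u_{j+1}\le Ct_j+C\sqrt{t_j\,u_{j-2}} .$$
Sum over $j\ge k$, using $u_{j-2}\le u_{k-2}$ and the geometric decay of $t_j$. This gives
$$u_k\le Ct_k+C\sqrt{t_k\,u_{k-2}} .$$
Hence $x_k=u_k/t_k$ satisfies $x_k\le C+C\sqrt{x_{k-2}}$, and so it is bounded. Since $\psi$ is monotone and $b_n$ is regularly varying, $\psi(\sigma_n)=O(b_n)$.

Conversely, if $\psi(\sigma_n)=O(b_n)$, then $e_n=O(b_n)$. Since $a(\sigma)\le\psi(2\sigma)$, (10) gives $A_n+B_n=O(b_n)$. This implication uses neither identifiability nor $\gamma>1/2$. Finally, $B_n=O(b_n)$ implies $\psi(\sigma_n)=O(b_n)$ by (8). We have obtained the following.

**Theorem 2.** *Let the problem be identifiable, let $b_n$ have exponent $\gamma>1/2$, and let $\rho_n=O(b_n)$. Then*
$$A_n=O(b_n)\iff B_n=O(b_n)\iff\psi(\sigma_n)=O(b_n).$$

Unlike the test error, $\psi$ is bounded below by the contribution of any two hypotheses. Let $K(w),K(w')\le r$, and let $s$ be the standard deviation of $\ell_w-\ell_{w'}$. Then
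$$\psi(\sigma)\ge\sigma E\max(G(w),G(w'))-r=\sigma s/\sqrt{2\pi}-r .$$
Consequently, for every $n$,
$$D(r)\le\sqrt{2\pi n}\,\bigl(r+\psi(\sigma_n)\bigr). \tag{13}$$
If $\psi(\sigma_n)=O(n^{-1/(2-\theta)})$, the choice $n=\lceil r^{-(2-\theta)}\rceil$ gives $D(r)^2\le Cr^\theta$ for $r\le1$. If $\psi(\sigma_n)=O(\log n/n)$, the choice $n=\lceil r^{-1}\log(e/r)\rceil$ gives $D(r)^2\le Cr\log(e/r)$.

For completeness we recover the classical sufficiency. Assume the Bernstein condition with exponent $\theta$, and let $w_1$ minimize $K$ on $W_n$. Let $\Xi$ be the largest absolute value of the standardized nonzero variables $G(w)-G(w_1)$, $w\in W_n$, with $\Xi=0$ if there are none. Then $E[\Xi^2]\le Cn\rho_n$, and Jensen's inequality gives
$$\psi(\sigma_n)\le3\rho_n+E\sup_{r\ge0}\bigl(C\sigma_n\Xi\,r^{\theta/2}-r\bigr)\le3\rho_n+C\rho_n^{1/(2-\theta)} .$$
For a VC class, (10) then gives $A_n=O((\log n/n)^{1/(2-\theta)})$. Combining these facts with Theorem 2 and (1), we reach the main result.

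**Theorem 3.** *Consider a VC class, an identifiable problem, and any ERM.*

1. *If $0<\theta<1$ and $A_n=O(n^{-1/(2-\theta)})$, then the Bernstein condition holds with exponent $\theta$.*
2. *If $A_n=O(\log n/n)$, then $D(r)^2\le Cr\log(e/r)$ for $0<r\le1$.*
3. *Let $\theta^*\in[0,1]$ be the supremum of the Bernstein exponents of the problem. Then*
$$\min\Bigl\{1,\ \liminf_{n\to\infty}\frac{\log(1/A_n)}{\log n}\Bigr\}=\frac1{2-\theta^*}.$$

The proof of the first statement applies to every class with $\rho_n=O(n^{-1/(2-\theta)})$.

## 5 Ratio of the Learning Curves

In this section we compare the leading constants of $A_n$ and $B_n$. We use two standard facts about regular variation at zero [15, §§1.5–1.7]. If a convex function $\psi$ has index $2\gamma$, then $\sigma\psi'(\sigma)/\psi(\sigma)\to2\gamma$. If $a$ has index $2\gamma>1$, then $\sigma\int_0^\sigma a(u)u^{-2}du\sim a(\sigma)/(2\gamma-1)$.

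Suppose that $B_n$ has exponent $\gamma$ and $\rho_n=o(B_n)$. Inequality (8) at sample size $\lfloor n/64\rfloor$ gives $\psi(4\sigma_n)=O(B_n)$. Thus $e_n=o(B_n)$ and $\psi(\sigma_n)\sim B_n$. Being monotone, $\psi$ is regularly varying with index $2\gamma$, so $a(\sigma)/\psi(\sigma)\to2\gamma-1$. By (10), all limit points of $A_n/B_n$ lie between $(2\gamma-1)(1+\delta)^{-2\gamma}$ and $(2\gamma-1)(1-\delta)^{-2\gamma}$. Here $\delta$ is arbitrarily small.

Suppose instead that the problem is identifiable, that $A_n$ has exponent $\gamma>1/2$, and that $\rho_n=o(A_n)$. Theorem 2 with $b_n=A_n$ gives $e_n=o(A_n)$. Apply (10) at sample sizes $\lfloor n/(1+\delta)^2\rfloor$ and $\lceil n/(1-\delta)^2\rceil$, and use the monotonicity of $a$. All limit points of $a(\sigma_n)/A_n$ then lie between $(1-\delta)^{2\gamma}$ and $(1+\delta)^{2\gamma}$. Hence $a(\sigma_n)\sim A_n$, and $a$ has index $2\gamma$. By (3) and (12),
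$$\psi(\sigma_n)=\sigma_n\int_0^{\sigma_n}\frac{a(u)}{u^2}\,du\sim\frac{A_n}{2\gamma-1},$$
and $B_n\sim\psi(\sigma_n)$ by (10). The two arguments give the following.

**Theorem 4.** *Assume either that $B_n$ has exponent $\gamma$ and $\rho_n=o(B_n)$, or that the problem is identifiable, $A_n$ has exponent $\gamma>1/2$ and $\rho_n=o(A_n)$. Then*
$$\frac{A_n}{B_n}\to2\gamma-1,\qquad\frac{R_n-T_n}{B_n}\to2\gamma .$$

In the slope heuristics, $B_n$ is the minimal penalty and $R_n-T_n$ is the expected ideal penalty. Their ratio is assumed to be $2$. Theorem 4 shows that it is $2\gamma$. In particular, for a VC class the assumed ratio fails for every power law slower than $1/n$.

Every $\gamma\in(1/2,1)$ occurs in classification. Let $x$ be uniform on $[0,1]$, and let the label be $1$ with probability $(1+x^{\kappa-1})/2$, where $\kappa>1$. For the classifiers $1\{x\ge t\}$ we have $K(t)=t^\kappa/\kappa$. If $\xi$ is an independent standard normal variable, then $\mathsf B(t)=G(t)-G(0)+K(t)\xi$ is a Brownian motion. Hence
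$$\psi(\sigma)=E\sup_{0\le t\le1}\,[\sigma\mathsf B(t)-(1+\sigma\xi)K(t)].$$
For fixed $\delta\in(0,1)$, the event $|\sigma\xi|>\delta$ contributes an exponentially small amount. Outside it, we bound $1+\sigma\xi$ by $1\pm\delta$ and rescale $t$ by $\sigma^{2/(2\kappa-1)}$. Letting $\delta\to0$ gives $\psi(\sigma)\sim c\,\sigma^{2\gamma}$, where
$$\gamma=\frac\kappa{2\kappa-1},\qquad c=E\sup_{t\ge0}\,[\mathsf B(t)-t^\kappa/\kappa]\in(0,\infty).$$
Therefore $B_n\sim c\,n^{-\gamma}$ and $A_n/B_n\to1/(2\kappa-1)$. For $\kappa=2$, the ratio $1/3$ agrees with a known identity for Brownian motion with parabolic drift [21].

## 6 Boundary Cases

In this section we show that the first statement of Theorem 3 extends neither to $\theta=1$ nor to rates in probability. Let $Z=(x,y)$, where $x$ is uniform on $[0,1]$ and $y$ is an independent uniform sign. The losses below are bounded, and an affine change puts them in $[0,1]$.

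**The endpoint $\theta=1$.** Put $c(m)=m\exp((\log(1/m))^{2/3})$ and $c(0)=0$. Choose $m_0\in(0,1/e)$ such that $c$ is increasing and $e^3m\le c(m)\le1$ on $[0,m_0]$. Consider the losses
$$\ell_I=c(|I|)-1\{x\in I\},\qquad \ell_s=sy+\frac{s^2}{(\log(1/s))^{1/4}} .$$
Here $I\subset[0,1]$ is a closed interval with $|I|\le m_0$, $0\le s\le m_0$, and $\ell_0=0$. This is a VC class, $L_0=0$, and the problem is identifiable. Since $\operatorname{Var}(\ell_s)/K(s)\to\infty$ as $s\to0$, the Bernstein condition with exponent $1$ fails. We show that $nA_n$ is nevertheless bounded.

ERM maximizes the score $-nL_n$, whose maximum is nonnegative. The score of $I$ is the number of sample points in $I$ minus $nc(|I|)$. For large $n$ put
$$q=(\log n)^{1/3},\qquad m_-=n^{-1}e^{-q^2-q},\qquad m_+=n^{-1}e^{-q^2}.$$
Since $(\log(1/m_\pm))^{2/3}=q^2+2q/3+O(1)$, we have
$$nc(m_-)\le1,\qquad(\log n)^2\le nc(m_+)\le e^q .$$
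The probability that some interval of length $m$ contains at least $k+1$ points is at most $n\binom nkm^k$. We use three events.

* $\mathcal E_1$: *some interval of length $m_-$ contains at least $k=\lfloor q\rfloor-3$ points.* Take $n$ disjoint intervals of this length. Each succeeds with probability at least $\frac12(nm_-/k)^k\ge e^{q^2}/n$. These multinomial events are pairwise negatively correlated, so Chebyshev's inequality gives $P(\mathcal E_1^c)\le e^{-q^2}$.
* $\mathcal E_2$: *every interval of length at most $m_+$ contains at most $q+2$ points.* Taking $k=\lceil q\rceil+1$ gives $P(\mathcal E_2^c)\le n(nm_+)^k\le e^{-q^2}$.
* $\mathcal E_3$: *every interval longer than $m_+$ has negative score.* Suppose that such an interval has $k+1$ points and nonnegative score. Then $k+1\ge(\log n)^2$ and $|I|\le(k+1)/(e^3n)\le k/(e^2n)$. For each $k$ this has probability at most $ne^{-k}$. Hence $P(\mathcal E_3^c)=O(n^{-2})$.

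On $\mathcal E_1$ the maximal score is at least $q-5$. Suppose that ERM selects an interval $I$, and recall that $K(I)\le c(|I|)$. If all three events occur, then $nK(I)\le7$. On $\mathcal E_3$ we have $nK(I)\le e^q$, and always $nK(I)\le n$. Intervals therefore contribute at most $7+2e^{q-q^2}+O(1/n)$ to $nA_n$.

Suppose that ERM selects $s$. If $s\le1/n$, then $nK(s)\le1$. Otherwise $K(s)\ge s^2q^{-3/4}$. With $\zeta=n^{-1/2}\sum_iy_i$, the score is then at most
$$|\zeta|\sqrt{q^{3/4}\,nK(s)}-nK(s)\le q^{3/4}\zeta^2/4 .$$
A nonnegative score requires $nK(s)\le q^{3/4}\zeta^2$. On $\mathcal E_1$, selection also requires $\zeta^2\ge q^{1/4}$. These losses therefore contribute at most
$$1+q^{3/4}E\bigl[\zeta^2\bigl(1\{\zeta^2\ge q^{1/4}\}+1_{\mathcal E_1^c}\bigr)\bigr]=1+o(1),$$
by the Cauchy–Schwarz and Hoeffding inequalities. Thus $A_n=O(1/n)$.

**Rates in probability.** Let $\ell_t=y1\{x\le t\}+K(t)$ for $0\le t\le1$, where $K(t)=\exp(-e^{1/t})$ and $K(0)=0$. Since $\operatorname{Var}(\ell_t)=t$, the problem is identifiable and satisfies no Bernstein condition with $\theta>0$.

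Put $t_n=1/\log\log n$ and fix $\delta\in(0,1)$. For $t\ge(1+\delta)t_n$ we have $K(t)\ge n^{-o(1)}$, whereas $\sup|L_n-L|=O_P(n^{-1/2})$. So the minimizer is below $(1+\delta)t_n$ with probability tending to one.

On $0\le\tau\le1+\delta$, the process $\sqrt{n/t_n}\,L_n(\tau t_n)$ is the sum of two terms. The centered term converges weakly to Brownian motion. The drift is nonnegative, and it tends to zero uniformly on $[0,1]$ because $K(t_n)=1/n$. The Brownian minimum on $[0,1-\delta]$ is strictly below the minimum on $[1-\delta,1+\delta]$ with probability tending to one as $\delta\to0$. Hence, with limiting probability arbitrarily close to one, the minimizer is at most $(1-\delta)t_n$. Its excess risk is then at most $\exp(-(\log n)^{1/(1-\delta)})$.

These two examples prove the following.

**Theorem 5.** *There is an identifiable problem with a VC class in which every ERM has $A_n=O(1/n)$ and the Bernstein condition with exponent $1$ fails. There is another in which $K(\hat w_n)=o_P(n^{-k})$ for every $k$ and the Bernstein condition fails for every $\theta>0$.*

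## 7 Discussion

We discuss a sum rule, the monotonicity of the test curve, and the range of the method.

### 7.1 Sum Rule

For a fixed distribution, $A_n=o(n^{-1/2})$ over a VC class, and in general this cannot be improved along subsequences [8]. The tangent law limits how often the curve can be that slow.

By (10), $A_n\le a(2\sigma_n)+4e_n$. Since $a$ is nondecreasing, (3) gives
$$\sum_{n\ge1}\frac{a(2\sigma_n)}{\sqrt n}\le4\int_0^\infty\frac{a(\sigma)}{\sigma^2}\,d\sigma\le4E\sup G .$$
By (1), $e_n\le C(d/n)^{3/4}\log^{1/2}(e+n/d)$ for $n\ge d$. For $n<d$ we use $A_n\le1$. Thus, for every VC class and every distribution, identifiable or not,
$$\sum_{n\ge1}\frac{A_n}{\sqrt n}\le C\sqrt d \tag{14}$$
with a universal constant. In particular, no distribution has $A_n\ge c/(\sqrt n\log n)$ for all large $n$, with $c>0$.

The power of the logarithm is sharp. Fix $\varepsilon>0$ and take $\ell_s=sy+K(s)$ on $0\le s\le1$, where
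$$K(s)=\int_0^s\exp(-t^{-1/\varepsilon})\,dt\sim\varepsilon s^{1+1/\varepsilon}\exp(-s^{-1/\varepsilon})\qquad(s\to0).$$
With probability bounded below, the sample mean of $y$ is at most $-n^{-1/2}$. The minimizer is then at least $(\log\sqrt n)^{-\varepsilon}$. Hence $A_n\ge c\,n^{-1/2}(\log n)^{-1-\varepsilon}$ for all large $n$.

### 7.2 Monotonicity

The test error of ERM can increase with the sample size [22]. However, $a$ is monotone. Taking $\delta=1/6$ in (10) gives
$$R_m\le R_n+12(e_n+e_m)\qquad(m\ge2n).$$
For a VC class with $n\ge d$, at least doubling the sample therefore raises the test error by at most $C(d/n)^{3/4}\log^{1/2}(e+n/d)$. This is of smaller order than the minimax rate $\sqrt{d/n}$.

### 7.3 Range of the Method

The usual additive form of Lindeberg's argument [17, 18] gives an error of order $\rho_n^{2/3}$ in (9). Reducing this error by localization requires a variance bound, which is what Theorem 3 has to prove. Inequality (6) avoids this circularity. The multiplicative stability of the weights $p_j$, on which it relies, also appears in [19].

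Theorem 1 has a version for the random errors. The supremum defining $F_n(\lambda)$ has bounded differences $1/n$, and (2) holds before taking expectations. By McDiarmid's inequality at $\lambda=1$ and $\lambda=1\pm\delta$, (10) holds for $L_0-L_n(\hat w_n)$ and $K(\hat w_n)$ with probability at least $1-6e^{-t}$, if $e_n$ is increased by $\sqrt{t/(2n)}$.

We do not determine leading constants when the curves are as small as the base rate. Some restriction of this kind is needed: noiseless threshold classification has $B_n=0$, while $A_n$ can be of order $1/n$. Also, Theorem 4 identifies the ratio of the penalties, but it is not an oracle inequality for a model selection procedure.

## 8 Conclusion

We proved a tangent law relating the test and training curves of ERM. For identifiable problems over VC classes, it shows that the Bernstein condition is necessary for every polynomial rate strictly between $n^{-1/2}$ and $n^{-1}$. At the rate $n^{-1}$, the condition is necessary up to a logarithm but not exactly. Above the base rate, the factor of the slope heuristics is twice the exponent of the learning curve. The relation between the two curves at the base rate, for nonsmooth losses, remains open.

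## References

1. E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Statist.* 27, 1999.
2. P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.* 34, 2006.
3. P. L. Bartlett and S. Mendelson. Empirical minimization. *Probab. Theory Related Fields* 135, 2006.
4. V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34, 2006.
5. N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. *NIPS*, 2014.
6. T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid and R. C. Williamson. Fast rates in statistical and online learning. *J. Mach. Learn. Res.* 16, 2015.
7. S. Mendelson. Lower bounds for the empirical minimization algorithm. *IEEE Trans. Inform. Theory* 54, 2008.
8. S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. *COLT*, 2025.
9. C. Cortes, L. D. Jackel, S. A. Solla, V. Vapnik and J. S. Denker. Learning curves: asymptotic values and rate of convergence. *NIPS*, 1993.
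10. L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138, 2007.
11. S. Arlot and P. Massart. Data-driven calibration of penalties for least-squares regression. *J. Mach. Learn. Res.* 10, 2009.
12. A. Saumard. Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electron. J. Stat.* 6, 2012.
13. S. Boucheron and P. Massart. A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields* 150, 2011.
14. S. Arlot. Minimal penalties and the slope heuristics: a survey. *J. Soc. Fr. Stat.* 160, 2019.
15. N. H. Bingham, C. M. Goldie and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
16. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
17. V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42, 2014.
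18. S. Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.
19. H. Deng and C.-H. Zhang. Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Ann. Statist.* 48, 2020.
20. S. Watanabe. Asymptotic learning curve and renormalizable condition in statistical learning theory. *J. Phys.: Conf. Ser.* 233, 2010.
21. S. Janson. Moments of the location of the maximum of Brownian motion with parabolic drift. *Electron. Commun. Probab.* 18, 2013.
22. M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
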